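\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\IG{\mathrm{IG}}
\def\Sh{\mathrm{Sh}}
\def\x{\bar{x}}
\def\one{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Only Two Attribution Methods Have a Chain Rule:\\ Axiomatic Characterizations of Integrated Gradients\\ and the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated Gradients (IG) and the Shapley value are the two standard axiomatic ways of attributing a model's output to its inputs, although infinitely many methods satisfy the same basic axioms. We show that these two are singled out by the two kinds of layer from which neural networks are built. A method has a chain rule through a layer if the attributions to the layer's inputs can be recovered, by any rule at all, from the attributions to its outputs. We prove that a method with the basic axioms and a chain rule through a single locally invertible analytic layer, other than a change of units, is either IG or the Shapley value. In the first case the layer is affine, and in the second it is an elementwise activation. No positivity, continuity, or path structure is assumed. When non-decreasing positivity is added, the classification extends to layers of any shape with rank at least two. We also show that three axioms suffice to characterize IG: linearity, completeness, and symmetry-preserving in every linear coordinate system.
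\end{abstract}

\section{Introduction}
A common way to explain a neural network's prediction is to divide it among the input features. There are many ways to divide it, and the axiomatic approach chooses among them by asking which ones obey stated principles. Two methods dominate this approach: Integrated Gradients \cite{STY17} and the Shapley value \cite{LL17,SN20}.

\vspace{2mm}
IG was first claimed to be the only path method that preserves symmetry, and path methods the only ones that satisfy a short list of identities \cite{STY17}. Both claims have counterexamples \cite{LL21,LHR22}. Lundstrom and Razaviyayn \cite{LR23} responded with four characterizations of IG. Each uses an inequality or a limit, such as non-decreasing positivity, together with a more specialized assumption, such as proportionality. They close by suggesting that other properties would recommend other methods.

\vspace{2mm}
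We settle this question for a whole family of properties. Two axioms of \cite{LR23} say how attributions pass through a preprocessing step: affine scale invariance covers a change of units, and proportionality covers summation. One can ask the same of any layer, and one need not prescribe the rule. This gives one axiom for each layer, and we determine which methods these axioms select. Our results are as follows, and the fourth is the main one.

\begin{enumerate}
\item IG is the only linear, complete method that preserves symmetry in every linear coordinate system.
\item Under the basic axioms, a chain rule through one invertible affine layer that mixes features characterizes IG.
\item Under the basic axioms, a chain rule through one nonlinear analytic activation characterizes the Shapley value.
\item There is no third case. Under the basic axioms, no method has a chain rule through a locally invertible analytic layer that is neither affine nor elementwise.
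\item With non-decreasing positivity, the same classification holds for layers of any shape with rank at least two, and a chain rule through ReLU characterizes the Shapley value.
\end{enumerate}

\noindent Every axiom in the first four results is an identity. The competing methods may therefore be discontinuous in the model, and much of the work lies in proving that continuity is automatic.

\section{Related Works}
In cost-sharing, IG is the Aumann--Shapley method \cite{AS74}, and the baseline Shapley value is the Shapley--Shubik method. The closest predecessors of our results come from this literature. Billera and Heath \cite{BH82}, Mirman and Tauman \cite{MT82}, and Samet and Tauman \cite{ST82} obtain Aumann--Shapley prices from consistency with linear aggregation of goods, together with a positivity or monotonicity axiom. Sprumont \cite{Spr98} obtains Shapley--Shubik from invariance under all increasing changes of scale. Friedman and Moulin \cite{FM99} characterize both methods using an integral representation, which rests on the non-negativity of cost shares.

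\vspace{2mm}
It is thus well known that IG is compatible with linear maps and the Shapley value with elementwise maps. The earlier theorems prescribe both the maps and the way attributions transform. We start from one arbitrary map and an arbitrary rule, and deduce the map, the rule, and the method. To our knowledge, no such classification was known, even under positivity.

\vspace{2mm}
For machine learning models, \cite{LHR22} showed that cost-sharing theorems do not transfer automatically, since attributions may be negative, and introduced non-decreasing positivity to bridge the gap. Appendix~A of \cite{LR23} strengthens symmetry-preserving and finds the result still too weak to characterize IG. Sun and Sundararajan \cite{SS11} determine the models on which IG and the Shapley value agree. More recently, \cite{ZZLY26} proves uniqueness along a path fixed in advance, and \cite{SC26} surveys the known axiom systems.

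\vspace{2mm}
Passing attributions backward one layer at a time is the idea behind LRP \cite{B15}, DeepLIFT \cite{SGK17}, and DeepSHAP \cite{LL17,CLL22}. Recent work applies IG to individual transformer components \cite{SHM26,HT26}. It was observed in \cite{STY17} that discrete gradients do not obey the chain rule in general. Our theorems say exactly when an axiomatic method does.

\vspace{2mm}
The proofs borrow two ideas from analysis. One is the identity that Meisters \cite{Mei71} used to prove that translation-invariant linear forms are continuous. The other is that transfer operators of expanding maps contract high derivatives; see Ruelle \cite{Rue89}.

\section{Preliminaries}
This section fixes notation and lists the basic axioms.

\subsection{Baseline Attribution Notations}
Let $n\geq 2$. A model is a function $F:\R^n\to\R$. We write $\F^\omega$ for the real-analytic models and $\F^\infty$ for the infinitely differentiable ones. As in \cite{LR23}, $\F^2$ consists of the finite compositions of analytic maps and ReLU layers.

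\vspace{2mm}
The input is $\x$, the baseline is $x'$, and $[x',\x]$ is the box with these opposite corners. The pair $(\x,x')$ is \textit{separated} if $\x_i\neq x_i'$ for every $i$. All axioms and conclusions in this paper concern separated pairs.

\begin{definition}[Baseline Attribution Method]
A baseline attribution method (BAM) on a class $\F$ assigns a vector $A(\x,x',F)\in\R^n$ to each separated pair and each $F\in\F$. Its \textit{multiplier} is the vector of per-unit attributions
$$M_i(\x,x',F)=\frac{A_i(\x,x',F)}{\x_i-x_i'}.$$
\end{definition}

\noindent A BAM takes a function as its argument, so implementation invariance is built in. We write $\one=(1,\dots,1)$ and $Q=[0,1]^n$, and abbreviate $M(\one,0,F)$ to $M(F)$. The diagonal matrix with diagonal $v$ is $D_v$. A \textit{scaled permutation} is the product of an invertible diagonal matrix and a permutation matrix.

\subsection{Axiomatic Approach}
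The first four axioms are taken from \cite{STY17,LR23}.
\begin{enumerate}[series=ax]
\item \textit{Linearity}: $A(\x,x',F)$ is linear in $F$.
\item \textit{Dummy}: If $F$ does not depend on $x_i$, then $A_i(\x,x',F)=0$.
\item \textit{Completeness}: $\sum_i A_i(\x,x',F)=F(\x)-F(x')$.
\item \textit{Affine Scale Invariance (ASI)}: If $U$ replaces one coordinate $x_i$ by $cx_i+d$, with $c\neq0$, then $A(U\x,Ux',F\circ U^{-1})=A(\x,x',F)$.
\end{enumerate}
Under ASI, a method is determined by the single map $F\mapsto M(F)$. We add two further axioms.
\begin{enumerate}[resume=ax]
\item \textit{Anonymity}: For every permutation matrix $\Pi$, $A(\Pi\x,\Pi x',F\circ\Pi^{-1})=\Pi A(\x,x',F)$.
\item \textit{Locality}: If $F=G$ on $[x',\x]$, then $A(\x,x',F)=A(\x,x',G)$.
\end{enumerate}
Anonymity says that the names of the features do not matter, and it implies symmetry-preserving. Locality is implicit in \cite{LR23}. Models there are functions on a box $[a,b]$, which gives locality for the pair $(b,a)$, and ASI carries it to the other pairs.

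\vspace{2mm}
We call a BAM on $\F^\infty$ \textit{admissible} if it satisfies Axioms 1--6. The following axiom from \cite{LHR22} is used only in Section~\ref{sec:ndp}.
\begin{enumerate}[resume=ax]
\item \textit{Non-Decreasing Positivity (NDP)}: If $F$ is non-decreasing along every coordinatewise monotone path from $x'$ to $\x$, then $A(\x,x',F)\geq0$.
\end{enumerate}

\subsection{The Integrated Gradients and the Shapley Value}
Let $x^S$ agree with $\x$ on the coordinates in $S$ and with $x'$ on the rest. The two methods are
\begin{align*}
\IG_i(\x,x',F)&=(\x_i-x_i')\int_0^1\partial_iF(x'+t(\x-x'))\,dt,\\
\Sh_i(\x,x',F)&=\sum_{S\not\ni i}\frac{|S|!\,(n-|S|-1)!}{n!}\left(F(x^{S\cup\{i\}})-F(x^S)\right).
\end{align*}
Both are admissible, as are their mixtures and many other ensembles of path methods. There are also less familiar examples. Given any linear functional $\lambda$ on $C^\infty([0,1])$, set
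$$M_i(F)=\IG_i(\one,0,F)+\sum_j\lambda\big(t\mapsto \partial_i\partial_j(\partial_i-\partial_j)F(t\one)\big),$$
and extend by ASI. The added terms are antisymmetric in $i$ and $j$, and they vanish when $i$ is a dummy. The method is therefore admissible, even when $\lambda$ is discontinuous. In particular, admissible methods need not have an integral representation.

\section{Characterizing IG with Mirror Symmetry}
Symmetry-preserving says that if swapping two features changes neither the model, the input, nor the baseline, then the two features receive equal attributions. A swap is one example of a \textit{mirror}, by which we mean a map
$$r(x)=x-2\zeta(x-p)\,u,$$
where $p,u\in\R^n$ and $\zeta$ is a linear form with $\zeta(u)=1$. This map fixes a hyperplane and reverses the \textit{direction} $u$, which need not be perpendicular to the hyperplane. Every mirror is a swap in suitable affine coordinates. The coordinate-free form of the axiom is therefore:

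\begin{enumerate}[resume=ax]
\item \textit{Mirror Symmetry}: If a mirror $r$ with direction $u$ fixes $\x$ and $x'$, and $F\circ r=F$, then $M(\x,x',F)\cdot u=0$.
\end{enumerate}
For a swap, $u=e_i-e_j$, and we recover symmetry-preserving. In general, the axiom asks that the linear explanation $x\mapsto M\cdot x$ have every mirror symmetry shared by the model, the input, and the baseline.

\begin{theorem}\label{thm:mirror}(Mirror Symmetry Characterization)
For a BAM $A$ on $\F^\omega$ or on $\F^\infty$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies linearity, completeness, and mirror symmetry.
\item $A=\IG$.
\end{enumerate}
\end{theorem}

\noindent Thus symmetry does force the straight line, as \cite{STY17} intended, once it is required in all linear coordinates. Neither a path nor ASI has to be assumed. The proof, in Appendix~\ref{app:mirror}, treats one pair $(\x,x')$ at a time.

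\section{Characterizing IG and the Shapley Value with a Single Layer}

\subsection{The Chain Rule Axiom}
A \textit{layer} is a map $T:\R^n\to\R^k$, analytic unless we say otherwise. It is \textit{elementwise} if $k=n$ and, after permuting its outputs, $T(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$ with each $\phi_i$ non-constant. A \textit{change of units} is a layer that is both affine and elementwise.

\vspace{2mm}
Consider a network $F\circ T$. We may attribute its output to the original features, or we may regard $F$ as the model and attribute to the outputs of $T$. Let $A$ and $B$ be BAMs in $n$ and $k$ variables.

\begin{enumerate}[resume=ax]
\item \textit{Chain Rule through $T$}: Whenever $(\x,x')$ and $(T\x,Tx')$ are separated, there is a function $\Lambda:\R^k\to\R^n$ such that, for every model $F$,
$$A(\x,x',F\circ T)=\Lambda\big(B(T\x,Tx',F)\big).$$
\end{enumerate}
When $k=n$ and $B=A$, we say that $A$ has a chain rule through $T$. The function $\Lambda$ may be nonlinear, and may depend in any way on $T$, $\x$, and $x'$. It may not depend on the rest of the network. This is what is needed to pass attributions backward through $T$ exactly. The basic axioms turn out to determine the rule.

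\begin{lemma}\label{lem:rule}
Let $A$ and $B$ satisfy linearity, dummy, completeness, and the chain rule through $T$. Then, for pairs as in Axiom 9, their multipliers satisfy
\begin{equation}\label{eq:chain}
M^A(\x,x',F\circ T)=\sum_{j} M^B_j(T\x,Tx',F)\,M^A(\x,x',T_j).
\end{equation}
If they also satisfy ASI, then the \textit{normalized layer}
$$g(s)=D_{T\x-Tx'}^{-1}\big(T(x'+D_{\x-x'}s)-Tx'\big),$$
which sends $0$ to $0$ and $\one$ to $\one$, satisfies
\begin{equation}\label{eq:norm}
M^A(F\circ g)=\sum_j M^B_j(F)\,M^A(g_j).
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:rule}. Equation~\eqref{eq:chain} is the rule for composing multipliers that DeepLIFT and DeepSHAP take as a definition.

\vspace{2mm}
Three chain rules are immediate. Every method with ASI and anonymity has one through changes of units. IG has one through affine layers, which map segments to segments and have constant Jacobian. The Shapley value has one through elementwise layers, which map the corners of $[x',\x]$ to those of $[Tx',T\x]$. These observations prove ii.~$\Rightarrow$~i.\ in every theorem below.

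\subsection{One Affine Layer}
An invertible affine layer that is not elementwise mixes at least two features. Examples are a rotation, a whitening transform, or a change of color space. Any one such layer is enough to select IG.

\begin{theorem}\label{thm:linear}(Affine Layer Characterization)
Let $A$ be a BAM on $\F^\omega$ or on $\F^\infty$ satisfying Axioms 1--5. Let $T$ be an invertible affine layer that is not elementwise. The following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ has a chain rule through $T$.
\item $A=\IG$.
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:linear} reduces this to Theorem~\ref{thm:mirror}.

\subsection{One Activation Layer}
The parallel result covers sigmoid, tanh, softplus, swish, mish, and GELU. The activation need not be monotone, and it may act on just one feature.

\begin{theorem}\label{thm:act}(Activation Layer Characterization)
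Let $A$ be admissible, and let $T$ be an elementwise layer that is not affine. The following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ has a chain rule through $T$.
\item $A=\Sh$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:act}. Restrictions of the activation to different intervals generate a group of reparametrizations, and every point is expanded by some member of this group. We show that invariance under such a group forces continuity, after which the method can be identified on monomials.

\section{Characterizing the Layers That Admit a Chain Rule}

\subsection{Locally Invertible Layers}
A layer that is nonlinear and also mixes features might be expected to select some third method. Our main theorem shows that this never happens.

\begin{theorem}\label{thm:main}(Classification of Chain Rules)
Let $A$ be admissible, and let $T:\R^n\to\R^n$ be a layer whose Jacobian is invertible at some point. The following are equivalent:
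\begin{enumerate}[label=\roman*.]
\item $A$ has a chain rule through $T$.
\item One of the following holds:
\begin{itemize}
\item $T$ is a change of units;
\item $T$ is affine and $A=\IG$;
\item $T$ is elementwise and $A=\Sh$.
\end{itemize}
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. One reading of the theorem is that ASI can be strengthened by a further change of coordinates in exactly two ways. Each way leaves a single method, and the two cannot be combined.

\vspace{2mm}
None of Axioms 1--5 can be dropped. Each method below violates only the axiom named.
\begin{itemize}
\item Linearity: divide $F(\x)-F(x')$ equally among the features on which $F$ depends within the box. This has a chain rule through elementwise $\sinh$.
\item Dummy: divide $F(\x)-F(x')$ equally among all features. This has a chain rule through every layer.
\item Completeness: $(\x_i-x_i')\partial_iF(\x)$ has a chain rule through affine layers.
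\item ASI: IG computed in the coordinates $\sinh x_i$ has a chain rule through layers that are affine in those coordinates.
\item Anonymity: switching the features from baseline to input in a fixed order has a chain rule through activations.
\end{itemize}

\subsection{Layers of Any Shape, and ReLU}\label{sec:ndp}
Many layers change the width of the network or have deficient rank. With NDP we can classify these as well, using analytic models only. No relation is assumed between the methods on the two sides of the layer.

\begin{theorem}\label{thm:shape}(Classification of Chain Rules with NDP)
Let $A$ and $B$ be BAMs on the analytic models in $n$ and $k$ variables, both satisfying Axioms 1--5 and NDP. Let $T:\R^n\to\R^k$ be a layer that depends on every input, has no constant output, and has Jacobian of rank at least two at some point. The following are equivalent:
\begin{enumerate}[label=\roman*.]
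\item $A$ and $B$ satisfy the chain rule through $T$.
\item $T$ is a change of units and $A=B$; or $T$ is affine and both methods are IG; or $T$ is elementwise and both methods are the Shapley value.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:shape}. For example, no such pair of methods has a chain rule through a softmax with three or more classes, or through the normalization $x/\sqrt{\epsilon+\|x\|^2}$ with $\epsilon>0$. The rank condition is necessary: IG has a chain rule through a single neuron $\phi(w\cdot x)$, which is essentially proportionality.

\vspace{2mm}
Finally, ReLU behaves like the analytic activations.

\begin{theorem}\label{thm:relu}(ReLU Characterization on $\F^2$)
For a BAM $A$ on $\F^2$ satisfying Axioms 1--5 and NDP, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ has a chain rule through elementwise ReLU.
\item $A=\Sh$.
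\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:relu}.

\section{Conclusion}
Table~\ref{tab} collects the hypotheses and conclusions of the six theorems.

\begin{table}[h!]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Assumptions & Thm.~\ref{thm:mirror} & Thm.~\ref{thm:linear} & Thm.~\ref{thm:act} & Thm.~\ref{thm:main} & Thm.~\ref{thm:shape} & Thm.~\ref{thm:relu}\\
\hline\hline
Linearity, Completeness & x & x & x & x & x & x\\ \hline
Dummy, ASI, Anonymity & - & x & x & x & x & x\\ \hline
Locality & - & - & x & x & - & -\\ \hline
NDP & - & - & - & - & x & x\\ \hline
Mirror Symmetry & x & - & - & - & - & -\\ \hline
Chain Rule & - & x & x & x & x & x\\ \hline\hline
Models & $\F^\omega,\F^\infty$ & $\F^\omega,\F^\infty$ & $\F^\infty$ & $\F^\infty$ & $\F^\omega$ & $\F^2$\\ \hline
Method & IG & IG & Sh & IG or Sh & IG or Sh & Sh\\ \hline
\end{tabular}
\caption{The chain rule is assumed for a single layer that is not a change of units.}\label{tab}
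\end{table}

These results explain why IG and the Shapley value stand out among axiomatic methods, and they suggest how to choose between them. If explanations must be carried across a linear re-encoding of the features, the method must be IG. If they must be carried across a nonlinear rescaling of individual features, it must be the Shapley value.

\vspace{2mm}
The theorems concern exact chain rules, and they impose the axioms on a full class of functions rather than on one architecture. We do not know whether locality can be removed from Theorem~\ref{thm:main}, or whether that theorem holds on $\F^\omega$ without NDP.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

\subsection{Setup}
Let $\F$ be $\F^\omega$ or $\F^\infty$. We cannot pass to limits inside $A$, so we need to write a derivative as a finite sum of differences. The following identity is due to Meisters \cite{Mei71}. We include a proof.

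\begin{lemma}\label{lem:meisters}
Let $\theta=\sqrt2$. There are compactly supported distributions $U_1,U_2$ on $\R$ such that, for all $\psi\in C^\infty(\R)$,
$$\psi'(0)=\langle U_1,\psi-\psi(\cdot+1)\rangle+\langle U_2,\psi-\psi(\cdot+\theta)\rangle.$$
\end{lemma}

\begin{proof}
There is $c>0$ with $|1-e^{2\pi ik\theta}|\geq c/|k|$ for all integers $k\neq0$. Hence
$$\langle P,e^{2\pi ik\tau}\rangle=\frac{2\pi ik}{1-e^{2\pi ik\theta}}\quad(k\neq0),\qquad\langle P,1\rangle=0$$
defines a real distribution $P$ on $\R/\mathbb{Z}$. By Fourier expansion, $\psi'(0)=\langle P,\psi-\psi(\cdot+\theta)\rangle$ for smooth $1$-periodic $\psi$.

Choose $\chi\in C_c^\infty(\R)$ with $\sum_k\chi(\cdot+k)=1$, and set $\langle U_2,\psi\rangle=\langle P,\sum_k(\chi\psi)(\cdot+k)\rangle$. Then
$$R(\psi)=\psi'(0)-\langle U_2,\psi-\psi(\cdot+\theta)\rangle$$
is a compactly supported distribution that vanishes on $1$-periodic functions.

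Choose a smooth $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
$$\Sigma f=\sum_{k\geq0}\big((1-\eta)f\big)(\cdot+k)-\sum_{k\geq1}(\eta f)(\cdot-k).$$
The sums are locally finite, $\Sigma$ is continuous on $C^\infty(\R)$, and $\Sigma f-(\Sigma f)(\cdot+1)=f$. It follows that $\psi-\Sigma(\psi-\psi(\cdot+1))$ is $1$-periodic. So $U_1=R\circ\Sigma$ satisfies $\langle U_1,\psi-\psi(\cdot+1)\rangle=R(\psi)$.
\end{proof}

\begin{lemma}\label{lem:shear}
Let $u\neq0$, let $\ell$ be a linear form with $\ell(u)=0$, and let $S_c(x)=x+c\,\ell(x)u$. Suppose a linear functional $\lambda$ on $\F$ satisfies $\lambda(F\circ S_c)=\lambda(F)$ for all $F$ and $c$. Then $\lambda(\ell H)=0$ for all $H\in\F$.
\end{lemma}

\begin{proof}
Integrating $H$ along $u$ from a transversal hyperplane gives $K\in\F$ with $\partial_uK=H$. Set $G_j(x)=\langle U_j,\tau\mapsto K(S_\tau x)\rangle$. A compactly supported distribution is a finite sum of derivatives of compactly supported continuous functions, so $G_j\in\F$.

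Apply Lemma~\ref{lem:meisters} to $\psi(\tau)=K(S_\tau x)$. Since $\psi'(0)=\ell(x)H(x)$ and $S_\tau S_c=S_{\tau+c}$, we obtain
$$\ell H=(G_1-G_1\circ S_1)+(G_2-G_2\circ S_\theta).$$
The functional $\lambda$ vanishes on both brackets.
\end{proof}

\subsection{Main Proof}
\begin{proof}
(ii.~$\Rightarrow$~i.) IG is linear and complete. If $F\circ r=F$, then $\partial_uF=0$ on the hyperplane fixed by $r$. That hyperplane contains the segment from $x'$ to $\x$, which gives mirror symmetry.

\vspace{2mm}
(i.~$\Rightarrow$~ii.) Fix a pair, place the origin at $x'$, and let $v=\x-x'$. Let $E(F)$ be the multiplier of $A$ minus that of IG. Then $E$ is linear and mirror symmetric, and $E(F)\cdot v=0$ by completeness.

Fix $u\notin\R v$ and put $\lambda(F)=E(F)\cdot u$. It suffices to show that $\lambda=0$. Extend $v,u$ to a basis, with coordinates $(t,z,w_1,\dots,w_{n-2})$. For $c\in\R$, define
$$r_c(t,z,w)=(t+cz,\,-z,\,w),\qquad r_{c,j}(t,z,w)=(t,\,cw_j-z,\,w).$$
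These are mirrors fixing $0$ and $v$, with directions $u-\frac c2v$ and $u$ respectively. For any such mirror $r$, the model $F+F\circ r$ is symmetric. Since $E\cdot v=0$, mirror symmetry gives
$$\lambda(F\circ r)=-\lambda(F).$$
Thus $\lambda$ is invariant under the products $r_0\circ r_c$ and $r_{c,j}\circ r_0$, which are the shears $t\mapsto t+cz$ and $z\mapsto z+cw_j$. By Lemma~\ref{lem:shear}, $\lambda(zH)=\lambda(w_jH)=0$ for all $H\in\F$.

Integrating $\frac{d}{d\tau}F(t,\tau z,\tau w)$ over $[0,1]$ shows that every $F\in\F$ has the form
$$F=F(t,0,0)+zH_0+\sum_jw_jH_j,\qquad H_0,H_j\in\F.$$
The first term is invariant under $r_0$, so $\lambda$ vanishes on it too. Hence $\lambda(F)=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rule}}\label{app:rule}
\begin{proof}
By linearity, dummy, and completeness, the model $y\mapsto c\cdot y$ has multiplier $c$. Take $c=M^B(T\x,Tx',F)$. Then $F$ and $c\cdot y$ have the same attributions under $B$. By the chain rule, $F\circ T$ and $\sum_jc_jT_j$ have the same attributions under $A$, which is \eqref{eq:chain}.

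Now write $g=V^{-1}\circ T\circ U$, where $U(s)=x'+D_{\x-x'}s$ and $V(s)=Tx'+D_{T\x-Tx'}s$. By ASI,
$$M^A(F\circ g)=A(\x,x',F\circ V^{-1}\circ T),\qquad M^B(F)=B(T\x,Tx',F\circ V^{-1}).$$
So $M^A(F\circ g)$ is a function of $M^B(F)$, and the same argument gives \eqref{eq:norm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
Assume i., and write $T(x)=Wx+b$. For an invertible matrix $L$, call $(L,v)$ \textit{good} if neither $v$ nor $Lv$ has a zero coordinate and
$$M(v,0,F\circ L)=L^\top M(Lv,0,F)\quad\text{for all }F.$$
If $(L,v)$ is good, so is $(L^{-1},Lv)$. If $(L',Lv)$ is also good, so is $(L'L,v)$.

When $L$ is a scaled permutation, the identity holds by ASI and anonymity. When $L=W$, it holds by \eqref{eq:chain}, using ASI to remove $b$. Let $\Gamma$ be the group generated by $W$ and the scaled permutations. For each $L\in\Gamma$, the pair $(L,v)$ is then good for all $v$ outside a finite union $Z_L$ of hyperplanes.

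\vspace{2mm}
\underline{Step 1}: \textit{The matrices $LDL^{-1}$, with $L\in\Gamma$ and $D$ diagonal, span all $n\times n$ matrices.}

Call the span $\mathcal H$, and let $E_{jk}$ denote the matrix units. Since $W$ is invertible and is not a scaled permutation, some column $We_i$ has two nonzero entries. The matrix $WE_{ii}W^{-1}\in\mathcal H$ has image $\R We_i$, so it is not diagonal.

The space $\mathcal H$ is invariant under conjugation by invertible diagonal matrices. The joint eigenspaces of this action are the space of diagonal matrices and the lines $\R E_{jk}$ with $j\neq k$. So $\mathcal H$ contains some $E_{jk}$ with $j\neq k$, and conjugating by permutations gives all of them. It also contains the diagonal matrices.

\vspace{2mm}
\underline{Step 2}: \textit{For some $v$, the pair $(L,v)$ is good for every invertible $L$ with $Lv=v$.}

By Step 1, there are $L_1,\dots,L_N\in\Gamma$ such that the map
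$$(D^1,\dots,D^N)\mapsto\prod_aL_aD^aL_a^{-1},$$
defined on tuples of diagonal matrices, has surjective derivative at $(I,\dots,I)$. It therefore sends each neighborhood of that point onto a neighborhood of $I$.

Choose $v$ outside all the sets $Z_{L_a^{-1}}$ and $L_aZ_{L_a}$. For $v'$ near $v$ and diagonal $D$ near $I$, the pairs
$$(L_a^{-1},v'),\qquad(D,L_a^{-1}v'),\qquad(L_a,DL_a^{-1}v')$$
are good, and $L_aDL_a^{-1}v'$ is again near $v$. Composing, we find that $(L,v)$ is good for every $L$ near $I$.

The matrices $L$ with $Lv=v$ and $(L,v)$ good thus form an open subgroup of the stabilizer of $v$. The stabilizer has two connected components, distinguished by the sign of the determinant. Our subgroup meets the negative one, since it contains $D_v\Pi D_v^{-1}$ for a transposition $\Pi$. So it is the whole stabilizer.

\vspace{2mm}
\underline{Step 3}: Let $r$ be a mirror with direction $u$ that fixes $0$ and $v$, and let $F\circ r=F$. By Step 2,
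$$M(v,0,F)\cdot u=M(v,0,F)\cdot ru=-M(v,0,F)\cdot u.$$
Thus mirror symmetry holds at the pair $(v,0)$. By Appendix~\ref{app:mirror}, $A=\IG$ at this pair, and ASI extends the equality to all separated pairs.
\end{proof}

\section{Proof of Theorem~\ref{thm:act}}\label{app:act}

\subsection{Setup}
Every function in $C^\infty(Q)$ extends smoothly to $\R^n$. By locality, we may therefore regard $M$ as a linear map $C^\infty(Q)\to\R^n$. Write
$$|F|_r=\max_{|m|=r}\sup_Q|\partial^mF|,\qquad\|F\|_r=\sum_{j\leq r}|F|_j.$$

We use the following standard facts \cite[Section 19.1]{Hor85}. Let $X\subset Y$ be Banach spaces with compact inclusion, and let $R$ be a bounded operator on $X$ such that $\|F\|_X\leq C(\|RF\|_X+\|F\|_Y)$ for all $F\in X$. Then $R$ has finite-dimensional kernel and closed range. Moreover, the index $\dim\ker R-\operatorname{codim}\operatorname{ran}R$ is constant along norm-continuous paths of such operators.

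\subsection{Main Proof}
\begin{proof}
Assume i. By anonymity, we may take $T(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$ with $\phi=\phi_1$ not affine. Let $\Gamma$ be the group of increasing smooth diffeomorphisms $h$ of $[0,1]$ such that
$$M\big(F(h(x_1),x_2,\dots,x_n)\big)=M(F)\quad\text{for all }F\in C^\infty(Q).$$
By anonymity, $M$ is invariant under $\Gamma^n$, acting coordinatewise on $Q$.

\vspace{2mm}
\underline{Step 1}: \textit{We construct elements of $\Gamma$.}

The analytic function $2\phi'\phi'''-3(\phi'')^2$ is not identically zero. If it were, $|\phi'|^{-1/2}$ would be affine on some interval. Then $\phi'(x)(cx+d)^2=\pm1$ on that interval, and hence on $\R$. This forces $c=0$ and makes $\phi$ affine.

We can therefore choose $p$ at which this function, $\phi'$, and $\phi''$ are all nonzero. Writing
$$\phi(p+y)=\phi(p)+\phi'(p)\big(y+\kappa y^2+\beta y^3+O(y^4)\big),$$
we have $\kappa\neq0$ and $\beta\neq\kappa^2$. For small $\epsilon$ of either sign, define
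$$f_\epsilon(s)=\frac{\phi\big(p+\epsilon(s-\frac12)\big)-\phi(p-\frac\epsilon2)}{\phi(p+\frac\epsilon2)-\phi(p-\frac\epsilon2)},\qquad f_0(s)=s.$$
These are increasing diffeomorphisms of $[0,1]$, jointly analytic in $(\epsilon,s)$. With $q(s)=s(s-1)$, Taylor expansion gives, in every $C^r$ norm,
\begin{align}
f_\epsilon(s)&=s+\kappa\epsilon\,q(s)+\beta\epsilon^2(s-\tfrac12)q(s)+O(\epsilon^3),\label{eq:first}\\
f_{-\epsilon}(f_\epsilon(s))&=s+2(\beta-\kappa^2)\epsilon^2(s-\tfrac12)q(s)+O(\epsilon^3).\label{eq:second}
\end{align}

Take $x_1'=p-\epsilon/2$ and $\x_1=p+\epsilon/2$. For $j\geq2$, fix $x_j'$ and $\x_j$ as the endpoints of a closed interval on which $\phi_j'\neq0$. The normalized layer $g$ is then a coordinatewise diffeomorphism of $Q$. Its first component is $f_\epsilon$, and its other components do not depend on $\epsilon$. Dummy and completeness give $M(g_j)=e_j$, so \eqref{eq:norm} reads $M(F\circ g)=M(F)$.

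Composing one such $g$ with the inverse of another shows that $f_\epsilon\circ f_\delta^{-1}\in\Gamma$ for small $\epsilon,\delta\neq0$. Letting $\delta\to0$, we see that $f_\epsilon$ lies in the $C^\infty$ closure $\overline\Gamma$, which is also a group.

\vspace{2mm}
\underline{Step 2}: \textit{For every $s\in[0,1]$, some $h\in\Gamma$ has $h'(s)>1$.}

It is enough to find $h$ in $\overline\Gamma$. If $s\neq\frac12$, then \eqref{eq:first} gives $f_\epsilon'(s)=1+\kappa\epsilon(2s-1)+O(\epsilon^2)$, and we choose the sign of $\epsilon$ accordingly. At $s=\frac12$, the map in \eqref{eq:second} and its inverse have derivatives
$$1\mp\tfrac12(\beta-\kappa^2)\epsilon^2+O(\epsilon^3).$$
One of these exceeds $1$ for small $\epsilon\neq0$.

\vspace{2mm}
\underline{Step 3}: \textit{$M$ is continuous in some norm $\|\cdot\|_{r_0}$.}

By Step 2 and compactness, there are $\rho>1$, maps $h_1,\dots,h_N\in\Gamma^n$, and a smooth partition of unity $\chi_1,\dots,\chi_N$ on $Q$, such that the diagonal entries of the Jacobian of $h_a$ are at least $\rho$ on the support of $\chi_a$. Define
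$$\cL F=\sum_{a=1}^N(\chi_aF)\circ h_a^{-1}.$$
Linearity and invariance give $M(\cL F)=M(F)$ for all $F\in C^\infty(Q)$.

For $|m|=r$, the only part of $\partial^m\big((\chi_aF)\circ h_a^{-1}\big)$ containing a derivative of $F$ of order $r$ is $(\chi_a\partial^mF)\circ h_a^{-1}$, multiplied by $r$ diagonal entries of the Jacobian of $h_a^{-1}$. Hence
$$|\cL F|_r\leq N\rho^{-r}|F|_r+C_r\|F\|_{r-1}.$$
Fix $r_0\geq1$ with $N\rho^{-r_0}\leq\frac12$. For $r\geq r_0$ and $\tau\in[0,1]$, it follows that
$$\|F\|_r\leq2\|(I-\tau\cL)F\|_r+(2C_r+1)\|F\|_{r-1}.$$
The inclusion $C^r(Q)\subset C^{r-1}(Q)$ is compact. By the facts in the setup, $I-\cL$ has finite-dimensional kernel, closed range, and index zero on $C^r(Q)$.

Let $K_r$ be its kernel, and let $N_r\subset C^r(Q)^*$ be the annihilator of its range. Clearly $K_r\subset K_{r_0}$. Since $C^r(Q)$ is dense in $C^{r_0}(Q)$, restriction embeds $N_{r_0}$ in $N_r$. Therefore
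$$\dim K_r\leq\dim K_{r_0}=\dim N_{r_0}\leq\dim N_r=\dim K_r.$$
So $K_r=K_{r_0}$, and every element of $N_r$ is the restriction of an element of $N_{r_0}$.

Suppose $F\in C^\infty(Q)$ is annihilated by $N_{r_0}$. For each $r\geq r_0$, we can then write $F=(I-\cL)G_r$ with $G_r\in C^r(Q)$. Since $G_{r_0}-G_r\in K_{r_0}=K_r$, the function $G_{r_0}$ lies in every $C^r(Q)$. It is thus in the domain of $M$, and
$$M(F)=M(G_{r_0})-M(\cL G_{r_0})=0.$$
Each $M_i$ therefore vanishes on the common kernel of a basis of $N_{r_0}$. It is consequently a linear combination of these finitely many continuous functionals.

\vspace{2mm}
\underline{Step 4}: \textit{We identify $M$.}

By Step 3, $M$ is invariant under $f_\epsilon$ in any coordinate. Differentiating at $\epsilon=0$ and using \eqref{eq:first} gives
$$M\big(x_i(x_i-1)\partial_iF\big)=0.$$
For a monomial $F=x^m$ with $m_i\geq1$, this says that $M(x^{m+e_i})=M(x^m)$. Hence $M(x^m)=M(\prod_{i\in S}x_i)$, where $S=\{i:m_i\geq1\}$.

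By dummy, anonymity, and completeness, this vector has entries $1/|S|$ on $S$ and $0$ elsewhere. The Shapley value gives the same vector. Polynomials are dense in $C^{r_0}(Q)$, so $A=\Sh$ at the pair $(\one,0)$. ASI gives the equality at every separated pair.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Assume i. Suppose first that the Jacobian $DT(p)$ is a scaled permutation at every point where it is invertible. Near one such point, its pattern of zeros is constant. By analyticity, the corresponding partial derivatives vanish everywhere, so $T$ is elementwise. Then either $T$ is a change of units, or Theorem~\ref{thm:act} applies.

Otherwise there is a point $p$ at which $J=DT(p)$ is invertible and has two nonzero entries $J_{aj},J_{al}$ in one row. We will show that $T$ is affine, after which Theorem~\ref{thm:linear} gives $A=\IG$. Let $\Omega$ be an open ball around $p$ on which $T$ is a diffeomorphism onto its image. We use only pairs as in Axiom 9 with $[x',\x]\subset\Omega$.

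\vspace{2mm}
\underline{Step 1}: \textit{Normalized layers map the support of $M$ into itself.}

Let $S$ be the set of points $s$ such that every neighborhood of $s$ contains the support of some $G\in C_c^\infty(\R^n)$ with $M(G)\neq0$. This set is closed. It lies in $Q$ by locality, and it is invariant under permutations by anonymity.

If $F$ vanishes on an open set $V\supset S$, then $M(F)=0$. Indeed, cover $Q\setminus V$ by finitely many open sets, each of which supports no such $G$. A partition of unity writes $F$, on $Q$, as a finite sum of functions compactly supported in these sets. Linearity and locality finish the claim.

A normalized layer $g$ is a diffeomorphism on a neighborhood of $Q$. Let $s\in S$, and let $G$ be supported in a small neighborhood of $s$, with $M(G)\neq0$. Extend $F=G\circ g^{-1}$ by zero. Then $F\circ g=G$ on $Q$, so \eqref{eq:norm} forces $M(F)\neq0$. The support of $F$ is as close to $g(s)$ as we like, so $g(S)\subset S$.

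\vspace{2mm}
\underline{Step 2}: \textit{$S$ is the diagonal $\Delta=\{t\one:0\leq t\leq1\}$.}

Suppose neither $v$ nor $Jv$ has a zero coordinate, and take $x'=p$ and $\x=p+\epsilon v$. As $\epsilon\to0$, the normalized layer converges on $Q$ to $D_{Jv}^{-1}JD_v$. By Step 1, this matrix maps $S$ into $Q$. Reading off row $a$, we have for each $s\in S$
\begin{equation}\label{eq:row}
\Big|\sum_iJ_{ai}v_is_i\Big|\leq\Big|\sum_iJ_{ai}v_i\Big|.
\end{equation}
This holds for a dense set of $v$, and hence for all $v$. Taking $v=J_{al}e_j-J_{aj}e_l$ gives $s_j=s_l$. By permutation invariance, $S\subset\Delta$.

If $S\neq\Delta$, then $S$ misses $\{t\one:\alpha\leq t\leq\beta\}$ for some $0<\alpha<\beta<1$. Choose a smooth $f$ equal to $0$ on $(-\infty,\alpha]$ and to $1$ on $[\beta,\infty)$. The model $f(x_1)-f(x_2)$ vanishes near $S$, so its multiplier is zero. But linearity, dummy, and completeness give it the multiplier $e_1-e_2$. Hence $S=\Delta$.

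\vspace{2mm}
\underline{Step 3}: \textit{$T$ is affine.}

Since $g(\Delta)\subset\Delta$, the vectors
$$T(x'+t(\x-x'))-T(x')\quad\text{and}\quad T(\x)-T(x')$$
are linearly dependent for a nonempty open set of triples $(\x,x',t)$. Their $2\times2$ minors are analytic, so they are dependent for all triples. Thus $T$ sends collinear points to collinear points.

This property is unchanged by composing with invertible affine maps, so we may assume $p=0$, $T(0)=0$, and $DT(0)=I$. The vectors $T(x)$ and $T(tx)/t$ are dependent, and the latter tends to $x$ as $t\to0$. Hence $T(x)=c(x)x$. Here $c=T_1/x_1$ is analytic, because $T_1$ vanishes on $\{x_1=0\}$, and $c(0)=1$.

In a ball around $0$ on which $c>0$, take linearly independent $x,y$ with midpoint $z$. Then
$$T(z)=\frac{c(z)}{2c(x)}T(x)+\frac{c(z)}{2c(y)}T(y).$$
The vectors $T(x)$ and $T(y)$ are independent, so collinearity forces the two coefficients to sum to $1$. That is, $1/c(z)$ is the average of $1/c(x)$ and $1/c(y)$. By continuity, $1/c=1+\ell$ on the ball, for some linear form $\ell$. By analyticity, $(1+\ell)c=1$ on all of $\R^n$. So $1+\ell$ has no zero, which means that $\ell=0$ and $T(x)=x$.
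\end{proof}

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

\subsection{Setup}
We first recall the integral representation of \cite{FM99,LHR22}. Let $A$ satisfy Axioms 1--5 and NDP. By linearity and dummy, $M_i(F)$ is a linear functional of $\partial_iF$, and it takes the value $1$ when $\partial_iF\equiv1$. If $\partial_iF\geq0$ on $Q$, then $F+C\sum_{j\neq i}x_j$ is non-decreasing on $Q$ for large $C$, so $M_i(F)\geq0$. By the Stone--Weierstrass and Riesz theorems, there are probability measures $\mu_i$ on $Q$ with
\begin{equation}\label{eq:measure}
M_i(F)=\int\partial_iF\,d\mu_i\qquad(F\in\F^\omega).
\end{equation}
Dummy and completeness show that $s_i$ is uniform on $[0,1]$ under $\mu_i$. If $s_i=s_j$ holds $\mu_i$-almost everywhere for one pair $i\neq j$, then anonymity places all the measures on the diagonal. Thus
\begin{equation}\label{eq:test}
\int(s_i-s_j)^2\,d\mu_i=0\ \text{ for some }i\neq j\quad\Longrightarrow\quad A=\IG.
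\end{equation}

Polynomials are dense in $C^1$ on every box. So \eqref{eq:measure} and ASI extend $A$ to an admissible method, and \eqref{eq:norm} extends from analytic to smooth models.

\subsection{Main Proof}
\begin{proof}
Assume i., and let $\mu_i$ and $\nu_a$ be the measures of $A$ and $B$. Choose $p$ such that $J=DT(p)$ has rank at least two, and every entry of $DT$ that is not identically zero is nonzero at $p$. Then $J$ has no zero row or column.

Suppose neither $v$ nor $Jv$ has a zero coordinate, and let $P=D_{Jv}^{-1}JD_v$. The normalized layers for the pairs $(p+\epsilon v,p)$ converge to $P$ in $C^1(Q)$. By \eqref{eq:norm} and \eqref{eq:measure},
\begin{equation}\label{eq:tangent}
M^A(F\circ P)=P^\top M^B(F).
\end{equation}

\underline{Case 1}: Some row of $J$ has two nonzero entries $J_{aj},J_{al}$. Take $F=f(y_a)$ in the $j$th component of \eqref{eq:tangent} and cancel $P_{aj}$. We obtain $\int f'((Ps)_a)\,d\mu_j=f(1)-f(0)$, so $(Ps)_a$ is uniform on $[0,1]$ under $\mu_j$. Therefore \eqref{eq:row} holds on the support of $\mu_j$, and as before $s_j=s_l$ there. By \eqref{eq:test}, $A=\IG$.

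Let $E(F)$ be $M^B(F)$ minus the multiplier of IG. Since IG has a chain rule through $P$, \eqref{eq:tangent} gives $P^\top E(F)=0$. As $P$ has rank at least two, it has a column $c$ that is not a multiple of $\one$. By anonymity, $\Pi c\cdot E(F)=0$ for every permutation $\Pi$ and every $F$. Subtracting two such equations that differ by a transposition shows that all components of $E(F)$ are equal. They sum to zero by completeness, so $B=\IG$.

\vspace{2mm}
\underline{Case 2}: Every row of $J$ has exactly one nonzero entry, and some column has two. Since $P\one=\one$, after relabeling we have $(Ps)_1=(Ps)_2=s_1$ and $(Ps)_3=s_2$. For $F=(y_1-y_2)^2y_3$ we have $F\circ P=0$. The second component of \eqref{eq:tangent} then gives $\int(y_1-y_2)^2\,d\nu_3=0$. By anonymity, all coordinates other than $y_a$ agree $\nu_a$-almost everywhere.

It follows that the model $(y_1-y_2)^2(y_3-y_1)$ has first attribution $-3\int(y_1-y_2)^2\,d\nu_1$ under $B$, and that its other attributions are zero. By completeness the integral vanishes, so $B=\IG$ by \eqref{eq:test}. Taking $F=(y_1-y_3)^3$ in \eqref{eq:tangent} now gives $\int(s_1-s_2)^2\,d\mu_1=0$, so $A=\IG$.

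\vspace{2mm}
\underline{Case 3}: $J$ is a scaled permutation. By the choice of $p$, the layer $T$ is elementwise. Here $P$ is a permutation, so \eqref{eq:tangent} and anonymity give $A=B$. If $T$ is not a change of units, then $A=\Sh$ by Appendix~\ref{app:act}, which uses the chain rule only through \eqref{eq:norm}.

\vspace{2mm}
It remains to show that $T$ is affine when both methods are IG. By continuity, \eqref{eq:chain} then gives, for all $x$ and $v$,
$$\int_{-1/2}^{1/2}DT(x+\tau\epsilon v)^\top\nabla F\big(T(x+\tau\epsilon v)\big)\,d\tau=\Big(\int_{-1/2}^{1/2}DT(x+\tau\epsilon v)\,d\tau\Big)^{\!\top}\,\overline{\nabla F},$$
where $\overline{\nabla F}$ is the mean of $\nabla F$ on the segment joining the points $T(x\pm\epsilon v/2)$.

Put $J=DT(x)$ and $K=\partial_vDT(x)$, and take $F(y)=\frac12\big(c\cdot(y-T(x))\big)^2$. The coefficients of $\epsilon^2$ give
$$\tfrac1{12}K^\top c\,(c\cdot Jv)+\tfrac1{24}J^\top c\,(c\cdot Kv)=\tfrac18J^\top c\,(c\cdot Kv).$$
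Taking the inner product with a vector $u$, we find that for all $c$,
$$(c\cdot Ku)(c\cdot Jv)=(c\cdot Ju)(c\cdot Kv).$$

Suppose $Ju$ and $Jv$ are independent. The vectors $c\perp Ju$ with $c\cdot Jv\neq0$ are dense in $(Ju)^\perp$, and each satisfies $c\cdot Ku=0$. So $Ku=\partial_u\partial_vT(x)$ is a multiple of $Ju$. Exchanging $u$ and $v$, it is also a multiple of $Jv$, and hence it is zero. By the rank hypothesis, this holds for a nonempty open set of triples $(x,u,v)$. By analyticity, all second derivatives of $T$ vanish.
\end{proof}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
\begin{proof}
Assume i., and let $\mu_i$ be as in \eqref{eq:measure}. For $F\in\F^2$ and continuous $\psi$, we have
\begin{equation}\label{eq:sandwich}
\partial_iF\leq\psi\ \text{ almost everywhere on }Q\quad\Longrightarrow\quad M_i(F)\leq\int\psi\,d\mu_i.
\end{equation}
To see this, it suffices to treat $\psi=\partial_i\Psi$ with $\Psi$ a polynomial. Since $F$ is Lipschitz on $Q$, the model $\Psi-F+C\sum_{j\neq i}x_j$ is non-decreasing on $Q$ for large $C$, and NDP applies.

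Choosing $(x_i',\x_i)$ to be $(1,2)$, $(-1,1)$, or $(1,-1)$ normalizes ReLU, on $[0,1]$, to the identity, to $h_0(s)=\max(0,2s-1)$, or to $h_1(s)=\min(1,2s)$. By \eqref{eq:sandwich}, $M(F)$ depends only on the values of $F$ on $Q$. So \eqref{eq:norm}, dummy, and completeness show that $M$ is unchanged when $h_0$ or $h_1$ is applied to any coordinate. Using \eqref{eq:sandwich} for both signs,
$$\int s_2\,d\mu_1=M_1(x_1x_2)=M_1(x_1h_0(x_2))=\int h_0(s_2)\,d\mu_1.$$
Since $h_0(s)<s$ on $(0,1)$, we have $s_2\in\{0,1\}$ almost everywhere for $\mu_1$. By anonymity, each $\mu_i$ lies on the edges of $Q$ parallel to $e_i$.

Consequently, if $m_i\geq1$, then $M_j(x^{m+e_i})=M_j(x^m)$ for $j\neq i$. Completeness gives the same for $j=i$. As in Step 4 of Appendix~\ref{app:act}, $M$ agrees with the Shapley value on polynomials. Hence $\mu_i$ is length measure on those edges, with the Shapley weights.

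Finally, let $F\in\F^2$, and obtain $G$ from $F$ by applying $h_1\circ h_0$ to every coordinate. Then $M(G)=M(F)$, and $G$ agrees with $F$ at the corners of $Q$. The map $h_1\circ h_0$ is constant near $0$ and near $1$. So near each edge parallel to $e_i$, $G$ is a function of $x_i$ alone, analytic outside finitely many values of $x_i$.

Thus $\partial_iG$ lies between continuous functions whose $\mu_i$-integrals are arbitrarily close. Applying \eqref{eq:sandwich} to $G$ and $-G$ gives
$$M_i(F)=M_i(G)=\int\partial_iG\,d\mu_i=\Sh_i(\one,0,G)=\Sh_i(\one,0,F).$$
ASI extends the equality to every separated pair.
\end{proof}

\end{document}
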